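# A Converse Small-Gain Theorem for Proper Gaussian Process Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes with realizations in $H^\infty$ have been proposed as uncertainty models for both Bayesian identification and probabilistic robust control. We show that, among scalar proper (circular) analytic Gaussian processes, feedback tolerates no other models, apart from deterministic weights. If such a process, with arbitrary covariance, has no zeros in the unit disk with positive probability, then it is a deterministic multiple of an $H^\infty$ process.

For centered proper processes of bounded variance and risks below an absolute constant, we determine from the covariance, up to absolute factors, the largest geometric-mean gain of a strictly causal loop. At the same risks, small-gain synthesis against an additive proper $H^\infty$ process is optimal among all linear time-invariant controllers, up to an absolute factor in the size of the uncertainty. For conjugate-symmetric uncertainties, the necessity of the $H^\infty$ property holds under Hermitian stationarity and fails in general, even with weights.

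## 1. Introduction

Gaussian process priors are a standard tool for identifying impulse responses (Pillonetto and De Nicolao, 2010) and frequency responses (Lataire and Chen, 2016). They produce a distribution over systems of unrestricted order, which one would like to pass directly to a robust control design. Devonport, Seiler and Arcak (2022) proposed doing so with $H^\infty$ Gaussian processes, whose realizations are almost surely stable, and sought covariance conditions that produce them. They later bounded the probability that a gain certificate fails by counting upcrossings (Devonport et al., 2023).

Such certificates are sufficient for stability. They leave open whether the $H^\infty$ property is needed for feedback to succeed, and how much is lost by using a gain bound. In worst-case robust control the converse is classical, because an adversary can cancel the loop at its peak (Zhou et al., 1996). That argument does not apply to a random perturbation: the gain can be large on a thin spike of the Nyquist plot that is very unlikely to contain the critical point. Indeed, a main theme of probabilistic robust control is that a small risk can buy a large improvement (Lagoa, 2003; Garatti and Campi, 2013).

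A converse must show that a random analytic function has zeros; see Eremenko (2012) for this view of stabilization. For arbitrary covariances, Offord's estimate bounds the probability of having no zeros in terms of the growth of the variance (Sodin, 2000). It cannot separate bounded from unbounded processes when the variance is bounded. For series with independent coefficients, the case of unbounded variance is treated by Kahane (1985) and Nazarov et al. (2013). The closest work to ours is Nishry and Paquette (2024). They prove that unbounded series with independent rotation-invariant coefficients have dense range, and full range in the Gaussian case if the variances are regular enough.

This paper proves a converse for scalar proper processes with no independence, stationarity or smoothness assumption on the boundary. From the covariance of an uncertainty $f$ and a risk $\delta$ we define an explicit envelope $\rho_\delta$ on the unit circle. One inequality (Theorem 9) then gives three results. In the first and third, $\delta$ is below an absolute constant.

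1. Let $f$ be centered with bounded variance. Among strictly causal $M\in H^\infty$ for which $1+Mf$ has a zero with probability at most $\delta$, the largest geometric mean of $|M|$ is $\exp(-\int\log\rho_\delta)$, up to absolute factors (Theorem 10).
2. A process that is zero-free with positive probability is a deterministic multiple of an $H^\infty$ process (Theorem 12). For centered processes of bounded variance, this yields a necessary and sufficient covariance test for whether any nonzero loop tolerates the uncertainty (Corollary 13).
3. Consider a plant with finitely many unstable poles, none on the circle, and an additive $H^\infty$ Gaussian uncertainty. No linear time-invariant (LTI) controller tolerates more than an absolute multiple of the uncertainty tolerated by convex small-gain synthesis at the same risk (Theorem 14).

The constants do not depend on the plant, the covariance or the controller order. Properness matters. We prove the necessity of the $H^\infty$ property for the conjugate-symmetric Hermitian stationary processes of Devonport et al. (Theorem 18), and disprove it for general conjugate-symmetric processes (Proposition 19).

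Sections 2 and 3 give notation and background. Section 4 proves the main inequality, Section 5 applies it to feedback, and Section 6 treats conjugate-symmetric processes.

## 2. Notation

Transfer functions are written in the delay variable. Thus $H^2$ and $H^\infty$ are Hardy spaces of the unit disk $\mathbb D$, and strictly causal functions vanish at $0$. We write $m$ for normalized arc length on the circle $\mathbb T$, and $\omega_z$ for harmonic measure at $z$. For nonzero $u\in H^2$ with inner factor $u_{\rm inn}$, put
$$I_z(u)=\int\log|u|\,d\omega_z-\log|u(z)|=-\log|u_{\rm inn}(z)|\ge0 .$$
This vanishes if $u$ is outer, in particular if $u$ is invertible in $H^\infty$. We use standard Hardy space facts from Garnett (2007).

For a random variable, $\|Y\|_{(q)}=(\mathbb E|Y|^q)^{1/q}$. The symbols $\xi,\xi_l$ denote independent standard real Gaussians, and $\zeta,\zeta_l$ independent circular complex Gaussians of variance one. For a risk $\delta\in(0,1/e]$ we put $\ell=\log(1/\delta)$. Positive constants $c,C$ are absolute unless stated otherwise, and $\asymp$ means equality up to such constants.

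## 3. Preliminaries

### 3.1 Analytic Gaussian Processes

**Definition 1.** An *analytic Gaussian process* is a random analytic function $F$ on $\mathbb D$ with jointly Gaussian real and imaginary parts. Write $F=h+g$ with $h=\mathbb EF$, and put $k(z,w)=\mathbb E\,g(z)\overline{g(w)}$ and $\sigma(z)^2=k(z,z)$. The process is *proper* if $\mathbb E\,g(z)g(w)\equiv0$, or equivalently $g=\sum_l\zeta_lg_l$ with deterministic analytic $g_l$. It is an *$H^\infty$ process* if $F\in H^\infty$ almost surely.

If $\sigma$ is bounded, then $g\in H^2$ almost surely, and $g$ has radial limits in $L^2(\mathbb P)$ almost everywhere. Its boundary values form a jointly measurable Gaussian process. We discard null sets of $\mathbb T$ without comment.

We need three classical facts (Ledoux and Talagrand, 1991; Adler and Taylor, 2007).

**Lemma 2.** *Let $X$ be a centered real Gaussian process with distance $\|X_s-X_t\|_{(2)}$, and let $S$ be a countable subset of its index set.*

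*(a) (Sudakov) If $S$ consists of $n$ points at mutual distance at least $1$, then $\mathbb E\max_SX\ge c\sqrt{\log n}$.*

*(b) (Concentration) If $\sup_SX$ is almost surely finite and the variances are at most $v^2$, then $\sup_SX$ is integrable and differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2v^2)}$.*

*(c) (Fernique) For any probability measure $\mu$ on the index set, with $B(t,\varepsilon)$ the closed ball,*
$$\mathbb E\sup_SX\le C\sup_{t\in S}\int_0^\infty\sqrt{\log(1/\mu(B(t,\varepsilon)))}\,d\varepsilon .$$

Part (a) of the next lemma is Offord's argument, as presented by Sodin (2000).

**Lemma 3.** *Let $F\not\equiv0$ be an analytic Gaussian process, and $\Lambda(z)=\log\|F(z)\|_{(2)}$.*

*(a) If $F$ has finitely many zeros with positive probability, then $\sup_{r<1}\int\Lambda(rt)\,dm(t)<\infty$.*

*(b) If $F$ is proper with bounded mean and variance, and $\int\Lambda(rt)\,dm\to\int\Lambda\,dm$ as $r\to1$, then almost surely $F$ has no singular inner factor.*

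**Proof.** Every nonzero planar Gaussian $Y$ satisfies $\mathbb P(|Y|\le x\|Y\|_{(2)})\le Cx$. Hence $\|\log|F(z)|-\Lambda(z)\|_{(2)}\le C$. If the means of $\Lambda$ are unbounded, then $\int\log|F(rt)|\,dm\to\infty$ almost surely, and Jensen's formula gives infinitely many zeros. This proves (a).

In (b), $\mathbb E\log|F(z)|-\Lambda(z)$ is a bounded continuous function of $(|h(z)|,\sigma(z))\neq(0,0)$. Therefore $\mathbb E\int\log|F(rt)|\,dm\to\mathbb E\int\log|F|\,dm$. For each realization the integrals increase to $\int\log|F|\,dm$ minus the mass of the singular measure. That mass thus has expectation zero. ∎

### 3.2 The Envelope of a Proper Process

**Definition 4.** Let $g\not\equiv0$ be centered and proper with bounded variance, and let $\nu$ be a probability measure equivalent to $m$. For $s,t\in\mathbb T$ define
$$d(s,t)^2=1-\frac{|k(s,t)|^2}{\sigma(s)^2\sigma(t)^2},\qquad J_\nu(t)=\int_0^1\sqrt{\log\frac1{\nu\{s:d(s,t)\le\varepsilon\}}}\,d\varepsilon .$$
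The *envelope* of $g$ is $\rho_{\delta,\nu}=\sigma\,(J_\nu+\sqrt\ell)\in(0,\infty]$. We omit $\nu$ when $\nu=m$.

The function $J_\nu$ depends only on the coherence between frequencies, so a deterministic weight does not change it. The following pointwise form of Fernique's bound is of a known type; see Xu (2026).

**Lemma 5.** $\big\|\operatorname{ess\,sup}_{\mathbb T}|g|/\rho_{\delta,\nu}\big\|_{(\ell)}\le C$.

**Proof.** Consider $X(t,u)=\operatorname{Re}(ug(t))/\sigma(t)$ on $\mathbb T^2$ with the measure $\nu\times m$. If $d(s,t)\le\varepsilon/4$, some $u'\in\mathbb T$ puts $(s,u')$ within distance $\varepsilon/2$ of $(t,u)$. So for $\varepsilon\le2$ the $\varepsilon$-ball about $(t,u)$ has measure at least $c\varepsilon\,\nu\{s:d(s,t)\le\varepsilon/4\}$. The integral in Lemma 2(c) is therefore at most $4J_\nu(t)+C$.

The essential supremum almost surely equals the supremum over an independent i.i.d. sample from $\nu$, so it suffices to treat a countable set. On its part where $i\le J_\nu<i+1$, Lemma 2 gives $|g|/\sigma\le C(i+1)+x$ outside an event of probability $2e^{-(i+x)^2}$. Summing over $i\ge0$ gives $|g|/\sigma\le C(J_\nu+1)+Y$ with $\mathbb P(Y>x)\le Ce^{-x^2}$. Finally, $\|Y\|_{(\ell)}\le C\sqrt\ell$. ∎

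## 4. Zero-Free Gaussian Processes

We compare two estimates of $\int(\sigma/|F|)^p$ for a large fixed $p$. Analyticity makes this integral small if $F$ is likely to be outer. A large envelope makes it large.

In Sections 4.1 and 4.3, $F=h+g$ is proper, $h\in H^\infty$, and $g\not\equiv0$ has bounded variance. We fix a probability measure $\pi$ on a finite set $Z\subset\mathbb D$ where $h\ne0$, put $\nu=\sum_z\pi(z)\omega_z$, and assume
$$\mathbb P(F\text{ is not outer})\le\delta,\qquad\big\|\max_Z|g/h|\big\|_{(\ell)}\le c_0 .\tag{H}$$
Since $\|\zeta\|_{(\ell)}\ge c\sqrt\ell$, we can fix the absolute constant $c_0\le1/20$ so that (H) forces $|h|^2\ge64\ell\sigma^2$ on $Z$.

### 4.1 Small Values Are Rare Without Zeros

**Proposition 6.** *For each $p\ge1$ there are $\delta_p,C_p>0$ such that (H) with $\delta\le\delta_p$ implies*
$$\int I_z(h)\,d\pi+\int\log^+\frac{\sqrt\ell\,\sigma}{|h|}\,d\nu\le C,\qquad \mathbb P\Big(\int\Big(\frac\sigma{|F|}\Big)^pd\nu\le C_p\Big)\ge\frac34 .\tag1$$

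**Proof.** Let $\Phi(x)=\frac12\int_1^\infty e^{-xt}\,dt/t$. Averaging over the phase of $\zeta$ gives $\mathbb E\log|a+b\zeta|=\log|a|+\Phi(|a/b|^2)$. For $s>0$ and $u\in H^2$ without zeros on $Z$, define
$$\Psi_z(u,s)=I_z(u)+\int\Phi\Big(\frac{|u|^2}{s\sigma^2}\Big)d\omega_z=\mathbb E\int\log|u+\sqrt s\,g|\,d\omega_z-\log|u(z)|,$$
and $\Psi=\int\Psi_z\,d\pi$. This quantity is finite, nonnegative and increasing in $s$. It satisfies
$$\Psi(u,16s)\le\Psi(u,s)+\log4,\qquad\mathbb E\,\Psi(u+\sqrt s\,g,s')\le\Psi(u,s+s'),\tag2$$
the latter because $\mathbb E\log|u(z)+\sqrt sg(z)|\ge\log|u(z)|$. For each $\lambda>0$ there is $C_\lambda\ge1$ with $e^{-x/2}\le C_\lambda e^{-x}+\lambda e^{-x/16}$ for $x\ge0$. Hence
$$\Psi(u,2s)\le C_\lambda\Psi(u,s)+\lambda\Psi(u,16s).\tag3$$

*Step 1: one scale.* Call $u$ *regular* if $|u|\ge|h|/2$ on $Z$, so that $|u|^2\ge16\ell\sigma^2$ there. We claim that if $u$ is regular, $s\le1$, and $u+\sqrt sg$ fails to be outer with probability at most $\eta\le1$, then
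$$\Psi(u,s)\le C\sqrt\eta\,\Psi(u,16s)+C\delta^{1/s}.\tag4$$
Fix $z\in Z$ and put
$$Y=I_z(u+\sqrt sg),\qquad W=I_z(u)+\int\log^+\big(2\sqrt s\,|g/u|\big)\,d\omega_z .$$
Regularity gives $\mathbb EY\ge\Psi_z(u,s)-\delta^{1/s}$. Cauchy–Schwarz gives $\mathbb EY\le\sqrt\eta\,\|Y\|_{(2)}$.

If $2\sqrt s|g(z)|<|u(z)|$, then $b\mapsto I_z(u+b\sqrt sg)$ is nonnegative and subharmonic near $\{|b|\le2\}$, with mean $W$ on $|b|=2$. The Poisson kernel bound gives $Y\le3W$. The opposite event has probability at most $\delta^{4/s}$, and always
$$Y\le W+\log2+\log^-|1+\sqrt sg(z)/u(z)| .$$
The last term has bounded fourth moment, since the density of $1+a\zeta$ on $\{|w|\le1/2\}$ is bounded uniformly in $a$. Thus $\|Y\|_{(2)}\le3\|W\|_{(2)}+C\delta^{1/s}$.

Next, $\|\log^+(|\zeta|^2/(4x))\|_{(2)}\le C\Phi(x)$. Both sides have order $1+\log(1/x)$ for $x\le1$. For $x\ge1$ the left side is at most $e^{-2x}$, while $\Phi(x)\ge ce^{-2x}$. Minkowski's inequality with $x=|u|^2/(16s\sigma^2)$ gives $\|W\|_{(2)}\le C\Psi_z(u,16s)$. Integrating in $\pi$ proves (4).

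For small $\delta$, (4) and (2) give $\Psi(h,1)\le C\sqrt\delta$. Since $2\Phi(x)\ge\sqrt\delta\,\log^+(\ell/(2x))$, the first part of (1) follows.

*Step 2: revealing the process gradually.* Let $s_i=16^{-i}$ and realize $F=h+\sum_{i\ge0}\sqrt{s_i-s_{i+1}}\,g^{(i)}$ with independent copies of $g$. Let $F_i$ be $h$ plus the first $i$ terms. Then $F-F_i$ is independent of the past and has the law of $\sqrt{s_i}\,g$.

Let $q_i=\mathbb P(F\text{ is not outer}\mid F_0,\dots,F_i)$. Let $G_i$ be the event that $F_0,\dots,F_i$ are regular and $q_0,\dots,q_i\le\eta$, and put $G=\bigcap_iG_i$. Doob's inequality, applied to $q_i$ and to $\max_Z|F_i/h-1|$, gives $\mathbb P(G^c)\le\delta/\eta+2c_0$. This is at most $1/5$ if $\delta\le\eta/10$.

Take $2\lambda=4^{-p-1}$ and put $y_i=\mathbb E[1_{G_i}\Psi(F_i,16s_i)]$. If $\eta$ is small enough in terms of $p$, then (2)–(4) give
$$y_{i+1}\le\mathbb E[1_{G_i}\Psi(F_i,2s_i)]\le2\lambda y_i+C_pe^{-16^i}.$$
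As $y_0\le C$, we obtain $y_i\le C_p4^{-(p+1)i}$. By (2) again,
$$\Phi(1)\,\mathbb E\big[1_G\,\nu\{|F|\le4^{-i}\sigma\}\big]\le\mathbb E[1_{G_i}\Psi(F,s_i)]\le y_i .$$
Summing with weights $4^{p(i+1)}$ gives $\mathbb E[1_G\int(\sigma/|F|)^pd\nu]\le C_p$. Markov's inequality completes the proof. ∎

### 4.2 Small Values Are Frequent Under High Entropy

This subsection uses neither analyticity nor properness. All processes are jointly measurable. For a centered complex Gaussian process $X$ and $u\in\mathbb T$, let $B(t,\varepsilon)$ and $B_u(t,\varepsilon)$ be the closed balls for the distances
$$\|X_s-X_t\|_{(2)}\quad\text{and}\quad\|\operatorname{Re}\bar u(X_s-X_t)\|_{(2)} .$$

The next lemma says that an exponentially rich process fills a disk with exponential precision. Its conclusion resembles the random subset sum theorem of Lueker (1998). Its proof repeatedly amplifies and corrects an error, as in the feedback code of Schalkwijk and Kailath (1966).

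**Lemma 7.** *For $K\ge1$ there are $c_K\in(0,1)$ and $H_K$ with the following property. Let $X$ be a centered complex Gaussian process indexed by a probability space $(S,\mu)$, and $h$ a deterministic function. Suppose $\|X_s\|_{(2)}\le K$, $|h(s)|\le K$ and $\mu(B_u(s,1))\le e^{-H}$ for all $s,u$, where $H\ge H_K$. Then, with probability at least $1-e^{-c_KH}$,*
$$\mu\{|h+X-a|\le e^{-c_KH}\}\ge e^{-H}\quad\text{for all }|a|\le c_K\sqrt H .$$

**Proof.** Constants here may depend on $K$.

*Step 1: one correction.* Let $\mu(S')\ge e^{-H/4}$, $u\in\mathbb T$, $0\le x\le\sqrt H/2$ and $t\ge1$. For suitable $c_1\le1\le C_1$, the set
$$S''=\{s\in S':\operatorname{Re}\bar uX_s\ge c_1x-C_1t,\ |X_s|\le C_1(x+t)\}$$
satisfies
$$\mu(S'')\ge\tfrac18e^{-x^2}\mu(S')\tag5$$
with probability at least $1-e^{-t^2}$.

To see this, sample $n=\lceil e^{x^2}\rceil$ points from $\mu(\cdot\mid S')$, independently of $X$. They are $1$-separated in direction $u$ with probability at least $1-n^2e^{-3H/4}\ge1/2$. By Lemma 2(a,b) and a union bound for $|X_s|$, a fixed separated sample misses $S''$ with probability at most $e^{-t^2}/4$. Whenever (5) fails, the sample is separated and misses $S''$ with conditional probability at least $1/4$. Fubini's theorem gives the claim.

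Put $\kappa=c_1/(2C_1^2)$, $\gamma=c_1\kappa/4$ and $q=\sqrt{1+\gamma}$. Given $b\in\mathbb C$, take $x=\kappa|b|$ and $u$ with $b=-|b|u$. On $S''$, expanding the square gives
$$|qb+X_s|^2\le(1-3\gamma)|b|^2+4C_1t|b|+2C_1^2t^2 .$$
Consequently
$$(|qb+X_s|+3)^2\le(1-\gamma)|b|^2+Ct^2 .\tag6$$

*Step 2: iteration.* For $N\ge1$, realize $X=\lambda\sum_{i<N}q^{-i-1}X^{(i)}$ with independent copies of $X$. The normalizing factor satisfies $\sqrt\gamma\le\lambda\le2$. Fix $a$ and set
$$R_0=(h-a)/\lambda,\qquad R_{i+1}=qR_i+X^{(i)},$$
so that $R_N=q^N(h+X-a)/\lambda$.

We construct sets $S_i$ and numbers $b_i$ with $|R_i-b_i|\le1$ on $S_i$. By pigeonholing we start with $\mu(S_0)\ge c$ and $|b_0|\le C(1+|a|)$. If $\mu(S_i)<e^{-H/4}$ or $|b_i|>\sqrt H/2$, stop and set $t_i=t_{i+1}=\dots=1$. Otherwise apply Step 1 to $S_i,b_i,X^{(i)}$, and let $t_i$ be the least integer $t\ge1$ for which (5) holds. In either case $\mathbb E[e^{t_i^2/2}\mid\text{past}]\le C$.

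On the resulting set $S''$, the values of $R_{i+1}$ lie in a disk of radius $2+C_1(|b_i|+t_i)$. Cover it by $C(|b_i|+t_i)^2$ unit disks. Let $S_{i+1}\subset S''$ be the heaviest preimage and $b_{i+1}$ the corresponding center. By (5) and (6),
$$|b_{i+1}|^2\le(1-\gamma)|b_i|^2+Ct_i^2,\qquad\log\frac{\mu(S_i)}{\mu(S_{i+1})}\le C(|b_i|^2+t_i^2).$$
Summing, every stage reached satisfies
$$|b_i|^2+\log(1/\mu(S_i))\le C_2\Big(1+|a|^2+\sum_{l<N}t_l^2\Big).$$
Let $\beta=1/(12C_2)$. If $1$, $|a|^2$ and $\sum_{l<N} t_l^2$ are each at most $\beta H$, the construction never stops. Then $|h+X-a|\le2\sqrt Hq^{-N}$ on a set of measure at least $e^{-H/4}$. Moreover $\mathbb P(\sum_{l<N} t_l^2>\beta H)\le C^Ne^{-\beta H/2}$.

Apply this to a $q^{-N}$-net of $\{|a|^2\le\beta H\}$ with at most $CHq^{2N}$ points. Taking $N=\lfloor\beta'H\rfloor$ with $\beta'$ small proves the lemma. ∎

We now combine scales. The partitions and the selection of scales follow ideas from the majorizing measure theorem (Talagrand, 1987).

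**Proposition 8.** *For $K\ge1$ there are $p\ge1$ and $j_K$ with the following property. Let $F=h+g$ be a complex Gaussian process on $(\mathbb T,\nu)$, with balls defined by $g$ and $\sigma(t)=\|g(t)\|_{(2)}$. Let $j\ge j_K$, let $\nu(A)\ge2^{-j}$, and suppose $|h|,\sigma\le1$ on $A$. Let $\varepsilon_n\ge0$ be measurable functions on $A$ with $\sum_{n\ge j}2^n\varepsilon_n\ge j^2$. Suppose that whenever $\varepsilon_n(t)>0$,*
$$\nu(B(t,K\varepsilon_n(t)))\ge e^{-4^{n-1}},\qquad\nu(B_u(t,\varepsilon_n(t)))\le e^{-4^n}\ \text{ for all }u .\tag7$$
*Then the event $\mathcal E=\{\int_A(\sigma/|F|)^pd\nu\le2^j\}$ has probability at most $1/j$.*

**Proof.** In this proof $c=c_{8K}$ is the constant of Lemma 7, $p=5/c$, and $\tau$ is an integer with $c4^\tau\ge3$. We take $j$ large in terms of $K$.

By (7), $\varepsilon_n<2$. Round $\varepsilon_n$ down to a power of two, and replace it by zero if it is below $4^{-n}$. Then (7) holds with $2K$, and the sum is at least $j^2/2-1$. Pigeonholing modulo $\tau$ and truncating, we find a finite progression $\mathcal N\subset[j,\infty)$ of step $\tau$ and a set $A'\subset A$ such that
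$$\nu(A')\ge\frac{2^{-j}}{2\tau},\qquad\frac c4\sum_{n\in\mathcal N}2^n\varepsilon_n\ge j\ \text{ on }A' .$$
Define the distance that can still be corrected from level $n$ onward:
$$R_n(t)=\min\Big\{j,\ \frac c4\sum_{l\in\mathcal N,\ l\ge n}2^l\varepsilon_l(t)\Big\}-2^{1-n}.$$

*Cells.* Fix $n\in\mathcal N$ and write $H=4^{n-1}$. For each positive value $\varepsilon$ of $\varepsilon_n$, the first bound in (7) and a packing argument split $A'\cap\{\varepsilon_n=\varepsilon\}$ into at most $e^H$ cells of diameter at most $8K\varepsilon$. Refine them so that on each cell:

- $h$ varies by at most $\varepsilon$;
- $R_{n+\tau}$ varies by at most $2^{-n}$;
- the inequality $\sigma\ge\varepsilon/2$ holds everywhere or nowhere.

There are at most $Cnj32^ne^H\le e^{2H}$ cells at level $n$.

Go through $\mathcal N$ in decreasing order. At level $n$, intersect the cells with the set remaining so far, and delete those of measure below $e^{-3H}$. Call the remaining set $A_n$. The total deleted measure is at most $\sum_{n\ge j}e^{-4^{n-1}}<\nu(A')$, so each $A_n$ is nonempty. A cell where $\sigma<\varepsilon/2$ lies in an $\varepsilon$-ball about any of its points. It has measure at most $e^{-4H}$ and is deleted.

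*Induction.* We claim that
$$\mathbb P\big(\mathcal E\cap\{|F(t)|\le R_n(t)\}\big)\le2e^{-c4^{n-1}}\qquad(t\in A_n).\tag8$$
For $n=\max\mathcal N+\tau$, with $A_n=A'$, this holds because $R_n<0$. Assume it for $n+\tau$. If $\varepsilon_n(t)=0$, then $R_n(t)\le R_{n+\tau}(t)$ and (8) follows.

Otherwise let $\varepsilon=\varepsilon_n(t)$, and let $\mu$ be $\nu$ conditioned on the surviving cell of $t$. Balls $B_u(s,\varepsilon)$ centered in this cell have $\mu$-measure at most $e^{-H}$. So Lemma 7 applies to $(F(s)-F(t))/\varepsilon$. Suppose its conclusion holds, together with the event in (8).

If $|F(t)|\le c\varepsilon\sqrt H$, choose $a=-F(t)/\varepsilon$. Then
$$\int_A(\sigma/|F|)^pd\nu\ge e^{-4H}(e^{cH}/2)^p=2^{-p}e^H>2^j,$$
contradicting $\mathcal E$. Hence $|F(t)|>c\varepsilon\sqrt H$, and we choose $a=-c\sqrt H\,F(t)/|F(t)|$. On a set of $\mu$-measure at least $e^{-H}$,
$$|F(s)|\le R_n(t)-c\varepsilon2^{n-1}+\varepsilon\le R_n(t)-\tfrac c42^n\varepsilon\le R_{n+\tau}(t)-2^{-n}\le R_{n+\tau}(s).$$
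The induction hypothesis gives $\mathbb E[1_{\mathcal E}\,\mu\{|F|\le R_{n+\tau}\}]\le2e^{-3H}$. By Markov's inequality, the probability in (8) is at most $e^{-cH}+2e^{-2H}\le2e^{-cH}$.

Finally take $n=\min\mathcal N$ and $t\in A_n$. Then $R_n(t)\ge j-1$, so $\mathbb P(\mathcal E)\le2e^{-c4^{j-1}}+2/(j-1)^2\le1/j$. ∎

To choose the scales, let $r_n(t)$ be the least $r$ with $\nu(B(t,r))\ge e^{-4^n}$. Call $n$ *steady* for $t$ if $r_{n-1}(t)\le8r_{n+1}(t)$. If $\nu(A)\ge2^{-j}$ and $\sigma\le1$ on $A$, then for $t\in A$,
$$\int_0^1\sqrt{\log\frac1{\nu(B(t,\varepsilon))}}\,d\varepsilon\le C2^j+C\sum_{n\ge j\ \text{steady}}2^nr_{n+1}(t).\tag9$$
Indeed, the integral is at most $2^{j+1}+4\sum_{n\ge j}2^nr_{n+1}$. An unsteady term is at most half of the term with index $n-2$, and $r_{j-1}\le2$. So unsteady terms can be absorbed in every partial sum.

### 4.3 The Main Inequality

**Theorem 9.** *There are absolute constants $\delta_0,C>0$ such that (H) with $\delta\le\delta_0$ implies*
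$$\int I_z(h)\,d\pi+\int\log^+\frac{\rho_{\delta,\nu}}{|h|}\,d\nu\le C .$$

**Proof.** Take $p$ from Proposition 8 with $K=16$, and $\delta_0=\delta_p\le1/e$. Put $V=\sigma/|h|$ and $A=\{V\le2^j,\ VJ_\nu\ge8^j\}$. Suppose $\nu(A)\ge2^{-j}$.

Consider the proper process $2^{-j}F/h$ on $\mathbb T$. Its mean and standard deviation are at most $1$ on $A$. Its distance between $s$ and $t$ is at least $2^{-j}V(t)\,d(s,t)$, the distance from the centered value at $t$ to the complex line through the centered value at $s$. So on $A$ the left side of (9) is at least $2^{-j}VJ_\nu\ge4^j$.

Put $\varepsilon_n=r_{n+1}/2$ for steady $n$, and $\varepsilon_n=0$ otherwise. Properness gives $B_u(t,\varepsilon)=B(t,\sqrt2\,\varepsilon)$, so (7) holds. By (9), $\sum_{n\ge j}2^n\varepsilon_n\ge j^2$ for large $j$. Proposition 8 then contradicts the second part of (1) once $j$ exceeds an absolute constant.

For all such $j$ we therefore have $\nu\{VJ_\nu\ge8^j\}\le2^{-j}+\nu\{V>2^j\}$. Summing gives $\int\log^+(VJ_\nu)\,d\nu\le C+C\int\log^+V\,d\nu$. The first part of (1) finishes the proof. ∎

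## 5. Feedback with Proper Uncertainties

### 5.1 The Largest Tolerable Loop Gain

Place an uncertainty $f$ in feedback with a stable system $M$. The unstable poles of the sensitivity function are the zeros of $1+Mf$ in $\mathbb D$. Define
$$\Gamma_\delta(f)=\sup\Big\{\exp\int\log|M|\,dm:\ M\in H^\infty,\ M(0)=0,\ \mathbb P(1+Mf\text{ has a zero in }\mathbb D)\le\delta\Big\}.$$
No certificate of stability is required in this definition.

**Theorem 10.** *Let $f\not\equiv0$ be a centered proper analytic Gaussian process with bounded variance and envelope $\rho_\delta$. For $0<\delta\le\delta_0$,*
$$\Gamma_\delta(f)\asymp\exp\Big(-\int\log\rho_\delta\,dm\Big).$$
*The same holds if the supremum is restricted to $M$ with $\mathbb P(\|Mf\|_\infty>1/2)\le\delta$.*

**Proof.** Let $M\not\equiv0$ be admissible. For $F=1+Mf$ the function $\Lambda$ is bounded. By Lemma 3(b), $F$ is almost surely outer when it is zero-free. So (H) holds with $h=1$, $g=Mf$ and $Z=\{0\}$. The envelope of $g$ is $|M|\rho_\delta$, and Theorem 9 gives $\int\log(|M|\rho_\delta)\,dm\le C$.

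For the lower bound, $\log\sigma$ is integrable, so we may assume $\log\rho_\delta$ is too. Let $M$ be $z$ times the outer function of modulus $\min(L,c/\rho_\delta)$. For small $c$, Lemma 5 gives $\|\,\|Mf\|_\infty\|_{(\ell)}\le1/(2e)$. Markov's inequality gives $\mathbb P(\|Mf\|_\infty>1/2)\le\delta$. Let $L\to\infty$. ∎

**Example 11 (Geometric covariance).** For the proper process with $k(z,w)=1/(1-\alpha z\bar w)$, $0<\alpha<1$, we have
$$d(s,t)^2=\frac{\alpha|s-t|^2}{(1-\alpha)^2+\alpha|s-t|^2},\qquad\Gamma_\delta^2\asymp\frac{1-\alpha}{\log\frac1{(1-\alpha)\delta}} .$$
Replacing $f(z)$ by $f(z^n)$ leaves the envelope unchanged, although it multiplies the expected number of gain upcrossings by $n$.

### 5.2 Necessity of the $H^\infty$ Property

**Theorem 12.** *Let $F$ be a proper analytic Gaussian process with arbitrary mean and covariance. If $F$ has no zeros in $\mathbb D$ with positive probability, then $\varphi F$ is an $H^\infty$ process for some deterministic zero-free analytic function $\varphi$.*

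**Proof.** By Lemma 3(a), the subharmonic function $\Lambda$ has a least harmonic majorant $U$. Divide $F$ by an analytic function of modulus $e^U$. Now $\Lambda\le0$ and its circular means tend to $0$, so $\Lambda=0$ almost everywhere on $\mathbb T$. By Lemma 3(b), $F$ is outer with positive probability.

Write $F=h+\sum_{l\ge1}\zeta_lg_l$, where $h$ and each $g_l$ are bounded. After a unitary change of coordinates, $g_l(0)=0$ for $l\ge2$. By Lévy's zero–one law, there are $n\ge1$ and fixed values of $\zeta_1,\dots,\zeta_n$ for which
$$h'=h+\sum_{l\le n}\zeta_lg_l,\qquad g'=\sum_{l>n}\zeta_lg_l$$
satisfy $\mathbb P(h'+g'\text{ is not outer})\le\delta_0$. Here $g'(0)=0$, so $h'(0)\ne0$.

If $g'\equiv0$, we are done. Otherwise Theorem 9 with $Z=\{0\}$ shows that the envelope $\rho$ of $g'$ has $\log^+\rho\in L^1$. Let $O$ be outer with modulus $1/(1+\rho)$. By Lemma 5, $Og'$ is almost surely bounded, and hence so is $OF$. ∎

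**Corollary 13.** *For a centered proper analytic Gaussian process $f\not\equiv0$, the following are equivalent.*

*(a) For some nonzero $M\in H^\infty$, the function $1+Mf$ is zero-free with positive probability.*

*(b) For some nonzero $W\in H^\infty$, the process $Wf$ is an $H^\infty$ process.*

*(c) For every $\delta>0$, some nonzero $M\in H^\infty$ has $\mathbb P(\|Mf\|_\infty\le1/2)\ge1-\delta$.*

*If $f$ has bounded variance, they are also equivalent to the covariance condition $\int\log^+J\,dm<\infty$.*

**Proof.** Under (a), $\varphi(1+Mf)$ is almost surely bounded for a zero-free $\varphi$. By symmetry so is $\varphi(1-Mf)$. Adding and subtracting gives (b) with $W=\varphi M$. Taking $M=\varepsilon zW$ proves (b)⇒(c), and (c)⇒(a) is clear.

The same choice shows that (b) implies $\Gamma_{\delta_0}>0$, which implies (a). For bounded variance, Theorem 10 says that $\Gamma_{\delta_0}>0$ exactly when $\log^+J$ is integrable. ∎

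The weight cannot be omitted, as $f=\zeta/(1-z)$ shows.

### 5.3 Controller Synthesis

Let $P_0=N/D$, where $D$ is a finite Blaschke product and $N\in H^\infty$ does not vanish at its zeros. Let $f$ be a centered proper $H^\infty$ Gaussian process; its variance is necessarily bounded. An LTI controller $x/y$, with coprime $x,y\in H^\infty$, stabilizes $P_0+f$ exactly when $yD+x(N+Df)$ is invertible in $H^\infty$ (Vidyasagar, 1985). Its *risk* is the probability that this fails.

The controllers that stabilize $P_0$ correspond to the affine set
$$\mathcal Q=\{Dq:\ q\in H^\infty,\ 1-Nq\in DH^\infty\},$$
through $x=q$ and $y=(1-Nq)/D$. For $Q=Dq$, the function to be inverted is $1+Qf$. If necessary, adding an arbitrarily small multiple of $D$ to $q$ ensures $y(0)\ne0$, so that the controller is causal. Small-gain synthesis is the convex problem
$$\gamma_\delta=\inf_{Q\in\mathcal Q}\big\|\,\|Qf\|_\infty\big\|_{(\ell)} .$$

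We use the corona theorem of Carleson (1962). It says that if $u_1,u_2\in H^\infty$ have norm at most $1$ and $|u_1|+|u_2|\ge\beta>0$ on $\mathbb D$, then $u_1X+u_2Y=1$ for some $X,Y\in H^\infty$ with norms bounded in terms of $\beta$ alone.

**Theorem 14.** *Let $0<\delta\le\delta_0$. If $\gamma_\delta<1/e$, then some LTI controller has risk at most $\delta$. Conversely, if any LTI controller has risk at most $\delta$, then $\gamma_\delta\le C$ for an absolute constant $C$.*

**Proof.** The first statement is Markov's inequality. For the converse we may assume that $D$ is nonconstant and $f\not\equiv0$. Put $h=yD+xN$ and $g=xDf$. Then $g\not\equiv0$, and $h+g$ is outer with probability at least $1-\delta$. In particular $h$ and the variance of $g$ have no common zero.

Call a compact set $Z\subset\mathbb D$ *safe* if $h\ne0$ on $Z$ and $\|\sup_Z|g/h|\|_{(\ell)}\le c_0$.

*Step 1.* We show that for safe $Z$ there is $\Theta\in H^\infty$ with
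$$\|\Theta\|_\infty\le1,\qquad\inf_Z|\Theta|\ge c_2,\qquad\Theta/h\in H^\infty,\qquad\big\|\,\|\Theta g/h\|_\infty\big\|_{(\ell)}\le1,\tag{10}$$
where $c_2\in(0,1)$ is absolute. Let $\mathcal C$ consist of the nonnegative $\phi\in L^1(m)$ with $\|\operatorname{ess\,sup}e^{-\phi}|g/h|\|_{(\ell)}\le1$. It is convex by Hölder's inequality.

For each finitely supported probability measure $\pi$ on $Z$, Lemma 5 puts $\phi=\log^+(C\rho_{\delta,\nu}/|h|)$ in $\mathcal C$, and Theorem 9 gives $\int\phi\,d\nu\le C'$. Hence for each finite $Z_0\subset Z$, a single $\phi\in\mathcal C$ has $\int\phi\,d\omega_z<C'+1$ for all $z\in Z_0$. Otherwise a separating hyperplane in $\mathbb R^{Z_0}$ would give a measure $\pi$ violating the previous bound.

Take $Z_0$ to be a fine net. Harnack's inequality extends the bound to $Z$, with a factor $2$. Replacing $\phi$ by $\max(\phi,\log(\varepsilon/|h|))$ for small $\varepsilon$ increases it by at most $1$. Let $\Theta$ be $h_{\rm inn}$ times the outer function of modulus $e^{-\phi}$. Theorem 9 for point masses gives $|h_{\rm inn}|\ge e^{-C}$ on $Z$. Also $\Theta/h$ is outer with bounded modulus. This proves (10).

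*Step 2.* Let $Z_r=\{|D|\le r\}$ and $\beta=c_0c_2/2$. We show that $Z_\beta$ is safe. The values $r\in[0,\beta]$ with $Z_r$ safe form an interval containing $0$.

The interval is closed. Indeed, if it contains $[0,r)$, then $\|g(z)\|_{(2)}\le C|h(z)|$ on $Z_r$ by continuity. So $h\neq0$ there, and monotone convergence applies.

If $r$ is in the interval, then $\Theta g/h\in DH^\infty$ gives
$$\sup_{Z_r}|g/h|\le(r/c_2)\,\|\Theta g/h\|_\infty .$$
The left side thus has $(\ell)$-norm at most $c_0/2$. By dominated convergence $Z_{r'}$ is safe for some $r'>r$. So the interval is $[0,\beta]$.

*Step 3.* Take $\Theta$ for $Z_\beta$. Then $|\Theta|+|D|\ge\beta$ on $\mathbb D$, so $\Theta X+DY=1$ with $\|X\|_\infty\le C$. Put $q=xX\Theta/h\in H^\infty$. Then $1-Nq=D(Y+yX\Theta/h)$, so $Q=Dq\in\mathcal Q$. Since $Qf=X\Theta g/h$, (10) gives $\gamma_\delta\le C$. ∎

**Remark 15.** By scaling, the supremum of those $a>0$ for which $P_0+af$ can be stabilized at risk $\delta$ is $\asymp1/\gamma_\delta$. The absolute factor concerns the size of the uncertainty, not the risk. The theorem also applies after identification. A proper $H^\infty$ prior and finitely many measurements with circular Gaussian noise give a proper $H^\infty$ posterior, described by the strictly linear regression formulas of Devonport et al. (2022). Its mean is absorbed into $P_0$.

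## 6. Conjugate-Symmetric Processes

### 6.1 Hermitian Stationary Processes

Systems with real impulse response are modeled by conjugate-symmetric processes, which are not proper. The Hermitian stationary class of Devonport et al. (2022) consists of series
$$f(z)=\sum_{l\ge0}a_l\xi_lz^l,\qquad a_l\ge0 .\tag{11}$$
We assume only that the series converges in $\mathbb D$.

Such a series is an $H^\infty$ process exactly when its entropy integral is finite (Marcus and Pisier, 1981). The condition $\sum a_l<\infty$, stated as a characterization by Devonport et al., is sufficient but not necessary: $a_l=1/(l+1)$ gives continuous boundary values. It characterizes absolute summability of the impulse response instead.

The proof of Theorem 9 used properness to verify (7) and to obtain Proposition 6. The next two lemmas replace these uses. For $\sum a_l^2\le1$, put $w(t)=(a_lt^l)_l\in\ell^2$. The distance $\|w(s)-w(t)\|$ is rotation invariant, so with $\nu=m$ the radii $r_n$ do not depend on $t$.

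**Lemma 16.** *There is an absolute $\kappa\in(0,1)$ with the following property. Let $\sum a_l^2\le1$, and let $n$ be sufficiently large and steady, with $r=r_{n+1}\ge4^{-n}$. Then, for $t$ outside a set of measure at most $2^{-n}$, we have $m(B_u(t,\kappa r))\le e^{-4^n}$ for all $u$.*

**Proof.** Let $\mathcal U$ be a $(\kappa r/2)$-net of $\mathbb T$ of size at most $C4^n/\kappa$. Every $t$ violating the conclusion lies in
$$A=\{t:\ m(B_u(t,2\kappa r))>e^{-4^n}\text{ for some }u\in\mathcal U\}.$$
By packing, we can give each $t\in A$ a label $(u(t),y(t))$, from a list of size at most $|\mathcal U|e^{4^n}$, such that
$$\|\operatorname{Re}(\overline{u(t)}w(t))-y(t)\|\le4\kappa r .$$

Suppose $m(A)>2^{-n}$. Draw $t_1,t_2$ uniformly from $A$ and $s$ uniformly from $B(1,8r)$, independently, and put $\theta_i=t_i/s$. Given $\theta_1,\theta_2$, the two labels approximate two real linear measurements $\operatorname{Re}(\overline{u(t_i)}\theta_i^lw_l(s))$ of each coordinate $w_l(s)$. With $e_l(t)=\overline{u(t)}t^l$, their determinant has modulus
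$$\Delta_l=|\operatorname{Im}(e_l(t_1)\overline{e_l(t_2)})|,$$
which is independent of $s$.

Fix a large integer $L$. For each $i\ge1$, Bessel's inequality gives $\sum_l|\mathbb E\,e_l(t_1)^{2i}|^2\le2^n$. So $\sum_{i=1}^L|\mathbb E\,e_l(t_1)^{2i}|^2\le1$ apart from at most $L2^n$ *exceptional* indices $l$. For the other indices,
$$T_l=\sum_{i=0}^{L-1}\big(e_l(t_1)\overline{e_l(t_2)}\big)^{2i}$$
has $\mathbb E|T_l|^2\le3L$. Since $\Delta_l<1/(2L)$ forces $|T_l|\ge L/2$, this event has probability at most $12/L$.

Now estimate $w(s)$ in three parts.

- Round the exceptional coordinates jointly to an $(r/10)$-net of a ball of radius $8r$. The net has at most $e^{CL2^n}$ points.
- For other $l$ with $\Delta_l\ge1/(2L)$, solve the two equations. The total error is at most $16L\kappa r$.
- For the remaining $l$, use $w_l(1)$. By independence the expected squared error is at most $768r^2/L$.

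Choose $L$ large and then $\kappa$ small. The total error is then at most $r/3$ with probability at least $1/2$.

For fixed $\theta_1,\theta_2$ and large $n$ there are at most $e^{3\cdot4^n}$ possible estimates. By the definition of $r_{n+1}$, each is within $r/3$ of $w(s)$ only for $s$ in a set of measure at most $e^{-4^{n+1}}$. The density of $(s,\theta_1,\theta_2)$ with respect to $m^3$ is at most $4^ne^{4^{n-1}}$. Thus $1/2\le4^ne^{4^{n-1}-4^n}$, which is false. ∎

**Lemma 17.** *For each noninteger $p>1$ there is $\eta>0$ with the following property. Let $G,\psi$ be analytic on a domain $\Omega$, with $|\psi-\mathrm i|\le\eta$. Suppose $1+(x+y\psi)G$ is zero-free on $\Omega$ for all $(x,y)$ in a measurable set $E\subset\mathbb R^2$ with density one at the origin. Then $|G|^p$ has a harmonic majorant on $\Omega$.*

**Proof.** Put
$$L(w)=\log|1+w|-\operatorname{Re}\sum_{1\le l<p}\frac{(-1)^{l-1}w^l}l,\qquad d\mu=\frac{dx\,dy}{(x^2+y^2)^{1+p/2}} .$$
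For $|u|=1$ and $|v-\mathrm i|\le1/2$, the functions $L(u(x+yv))$ lie in $L^1(\mu)$ and depend continuously on $(u,v)$. For $v=\mathrm i$ their integral is $2\pi\int_1^\infty r^{-p-1}\log r\,dr=2\pi/p^2$. Choose $\eta\le1/2$ so that it is at least $\pi/p^2$ for $|v-\mathrm i|\le\eta$.

By Fubini's theorem and the mean value property,
$$U=\int_EL((x+y\psi)G)\,d\mu$$
is harmonic on $\Omega$. Scaling gives $U=|G|^p\int_{|G|E}L(u(x+y\psi))\,d\mu$ with $u=G/|G|$. So $|U|\le C_p|G|^p$ everywhere.

As $R\to\infty$, the dilates $RE$ fill every disk in measure. Our integrands form a compact subset of $L^1(\mu)$, so $U\ge|G|^p/p^2$ wherever $|G|$ is sufficiently large. Hence $p^2U$ plus a constant is a majorant. ∎

**Theorem 18.** *If the process (11) is not an $H^\infty$ process, then for each nonzero $M\in H^\infty$ the function $1+Mf$ almost surely has infinitely many zeros in $\mathbb D$.*

**Proof.** If $\sum a_l^2=\infty$, apply Lemma 3(a), using $\Lambda\ge\log|M|+\log\sigma$. Assume now that $\sum a_l^2<\infty$.

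We first show that, for an absolute $p$ and each arc $I$,
$$\int_I|1/M+f|^{-p}\,dm=\infty\quad\text{almost surely}.\tag{12}$$
Rescale $f$ and $M$ reciprocally so that $\sum a_l^2\le1$ and $A=I\cap\{|M|\ge1\}$ has positive measure. The left side of (9) is infinite, since otherwise Lemma 2(c) would make $f$ bounded. So $\sum2^nr_{n+1}$ diverges over the indices covered by Lemma 16.

For these indices set $\varepsilon_n(t)=\kappa r_{n+1}$ outside the exceptional set of that lemma. Set $\varepsilon_n(t)=0$ in all other cases. Then (7) holds with $K=8/\kappa$, and Borel–Cantelli gives $\sum2^n\varepsilon_n=\infty$ almost everywhere. Proposition 8, applied to $1/M+f$ for all large $j$, proves (12). We may increase $p$ to a noninteger.

Choose $l<l'$ with $a_l,a_{l'}>0$, put $\psi=z^{l'-l}$, and pick $t_0\in\mathbb T$ with $\psi(t_0)=\mathrm i$. Let $\Omega$ be the intersection of $\mathbb D$ with a disk about $t_0$ on which $|\psi-\mathrm i|\le\eta$. Changing the two Taylor coefficients of $f$ by $x$ and $y$ multiplies $1+Mf$ by
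$$1+(x+y\psi)G,\qquad G=\frac{Mz^l}{1+Mf}.$$
By Fubini's theorem and Lebesgue's density theorem, Lemma 17 applies almost surely on the event that $1+Mf$ is zero-free in $\Omega$. On that event $|G|^p$ is integrable over a smaller arc about $t_0$, contradicting (12). So there is almost surely a zero in $\Omega$. Shrinking $\Omega$ along a sequence finishes the proof. ∎

Unlike the full-range theorem of Nishry and Paquette (2024), this result treats one target $-1/M$ at a time. It allows real coefficients, irregular variances and a nonconstant target.

### 6.2 A Counterexample Without Stationarity

An improper process can be tolerated because of its phase, even when no weight bounds its gain.

**Proposition 19.** *There is a centered conjugate-symmetric analytic Gaussian process $f$ with $\sup_{\mathbb D}|\operatorname{Re}f|<\infty$ almost surely, such that $Wf$ is not an $H^\infty$ process for any nonzero $W\in H^\infty$.*

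For a small constant $M>0$, this process has $\operatorname{Re}(1+Mf)\ge1/2$ with probability close to one. So the implication (a)⇒(b) of Corollary 13 fails without properness.

**Proof.** Fix $L\ge2$ and let $I=(\pi/3,2\pi/3)$. Divide $(\pi/4,3\pi/4)$ into $n$ consecutive equal arcs $I_i$. Let $\chi_i$ be the indicator of $I_i\cup(-I_i)$ and $\tilde\chi_i$ its conjugate function, so that $\sum_i\int\tilde\chi_i^2\,dm\le1$. For large $n$, the conjugate kernel gives
$$-\tilde\chi_i(\theta)\ge\frac c{i-l}\qquad(\theta\in I_l\cap I,\ 2\le i-l\le L+1).$$

For signs $e_i$, let $f_L$ be the analytic function, real at $0$, whose real part is the Poisson integral of $\sum_ie_i\xi_{i\bmod L}\chi_i$. It is conjugate symmetric, and $\mathbb E\sup|\operatorname{Re}f_L|\le C\sqrt{\log L}$.

For $\theta\in I_l\cap I$, define $s(\theta)\in\{\pm1\}^L$ by $s_{i\bmod L}=e_i$ for $2\le i-l\le L+1$. At $\xi=s(\theta)$, the value of $-\operatorname{Im}f_L(\theta)$ is at least $c\log L-|R(\theta)|$, where $R$ collects the terms outside this window.

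For independent uniform signs, $\mathbb E\int_IR^2\,dm\le1$. By the weak law of large numbers, each level set of $s$ has measure tending to $2^{-L}m(I)$ as $n\to\infty$. We can therefore fix $n$ and signs for which $\int_IR^2\,dm\le2$ and all level sets have measure at most $2^{-L}$. For $A\subset I$ of positive measure,
$$\mathbb E\operatorname*{ess\,sup}_A|f_L|\ge-2^L\,\mathbb E\int_{A\cap\{s=\operatorname{sign}\xi\}}\operatorname{Im}f_L\,dm\ge c\,m(A)\log L-C,$$
because $\mathbb E[\xi\,1_{\{\operatorname{sign}\xi=s\}}]=2^{-L}\sqrt{2/\pi}\,s$.

Take $f=\sum_{j\ge1}j^{-5}f_{L_j}$ with independent summands and $L_j=\lceil e^{j^6}\rceil$. The series converges in $H^2$ almost surely, and $\mathbb E\sup|\operatorname{Re}f|\le C\sum j^{-2}$. By Jensen's inequality,
$$\mathbb E\operatorname*{ess\,sup}_A|f|\ge\sup_j\,j^{-5}\big(c\,m(A)j^6-C\big)=\infty$$
for every $A\subset I$ of positive measure. If $Wf$ were an $H^\infty$ process, Lemma 2(b) would give $\mathbb E\|Wf\|_\infty<\infty$. Taking $A=I\cap\{|W|>\varepsilon\}$ for small $\varepsilon$ gives a contradiction. ∎

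## 7. Conclusion

For scalar proper Gaussian uncertainties, the $H^\infty$ property up to a weight is necessary for a nonzero loop to have any chance of being stable. At small risks, small-gain reasoning loses only an absolute factor, both in geometric-mean loop gain and in LTI synthesis against additive uncertainty. We have not optimized the constants.

For conjugate-symmetric processes we proved a qualitative converse only in the Hermitian stationary case. Proposition 19 shows that a general theory must use the complementary covariance and allow phase certificates. That theory, and the multivariable case, remain open.

## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Annals of Mathematics*, 76, 1962.

A. Devonport, P. Seiler, and M. Arcak. Frequency domain Gaussian process models for $H^\infty$ uncertainties. arXiv:2211.15923, 2022.

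A. Devonport, P. Seiler, and M. Arcak. Frequency-domain Gaussian process models for $H_\infty$ uncertainties. arXiv:2312.10106, 2023.

A. Eremenko. Simultaneous stabilization, avoidance and Goldberg's constants. arXiv:1208.0778, 2012.

S. Garatti and M. C. Campi. Modulating robustness in control design: principles and algorithms. *IEEE Control Systems Magazine*, 33, 2013.

J. B. Garnett. *Bounded Analytic Functions*. Springer, 2007.

J.-P. Kahane. *Some Random Series of Functions*, 2nd edition. Cambridge University Press, 1985.

C. M. Lagoa. A convex parameterization of risk-adjusted stabilizing controllers. *Automatica*, 39, 2003.

J. Lataire and T. Chen. Transfer function and transient estimation by Gaussian process regression in the frequency domain. *Automatica*, 72, 2016.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12, 1998.

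M. B. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press, 1981.

F. Nazarov, A. Nishry, and M. Sodin. Log-integrability of Rademacher Fourier series, with applications to random analytic functions. arXiv:1301.0529, 2013.

A. Nishry and E. Paquette. The image of random analytic functions: coverage of the complex plane via branching processes. arXiv:2403.19380, 2024.

G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46, 2010.

J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 12, 1966.

M. Sodin. Zeros of Gaussian analytic functions. *Mathematical Research Letters*, 7, 2000.

M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

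Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.

K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
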